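\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{A row-scaling proof of the convergence bounds\\
for augmented Rayleigh-Ritz projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An augmented Rayleigh-Ritz (ARR) projection extracts eigenpairs of a symmetric matrix $A$ from the range of $[X\;AX\;\cdots\;A^pX]$. Under a rank assumption, Wen and Zhang constructed a matrix $Y$ in this range and bounded its error. Under a further ordering assumption on a filter $\rho$, they derived a convergence rate for $X=\rho(A)^sX_0$. We prove these bounds, with the same assumptions, the same $Y$ and the same constants, from one observation: rescaling the equations of a consistent linear system does not change its shortest solution. It follows that each column of $Y$ performs an ordinary power iteration as $s$ grows, which gives the rate at once. The explicit constants come from treating two row normalizations as two more filters. The argument also shows that the constants do not depend on $s$. When the wanted eigenvalues are separated from the others, we deduce the same rate for the Ritz vectors.
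\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times n}$ be symmetric, and write $A=Q\Lambda Q^T$, where $Q=[q_1\;\cdots\;q_n]$ is orthogonal, $\Lambda=\diag(\lambda_1,\ldots,\lambda_n)$ and $\lambda_1\ge\cdots\ge\lambda_n$. We seek the first $k$ eigenpairs. A block method for this task alternates between updating a matrix $X\in\R^{n\times k}$ and performing a Rayleigh-Ritz projection. In the augmented Rayleigh-Ritz (ARR) procedure of Wen and Zhang \cite{WZ}, the projection is made onto the range of
\[
K(X)=[X\;\;AX\;\;\cdots\;\;A^pX].
\]

Their main result explains the benefit of the extra blocks. Let $k\le m\le(p+1)k<n$, and let $X=\rho(A)^sX_0$ for a polynomial or rational filter $\rho$. Suppose that the first $m$ rows of $Q^TK(X)$ are independent and that the values $|\rho(\lambda_i)|$ are suitably ordered. Then the range of $K(X)$ contains an explicit matrix $Y$ whose error is at most $c_m|\rho(\lambda_{m+1})/\rho(\lambda_k)|^s$. Thus $\lambda_{m+1}$ takes the place that $\lambda_{k+1}$ has in subspace iteration. This is Theorem 4.4 of \cite{WZ}. It is derived there from Theorem 4.3, a bound for an arbitrary $X$ satisfying the rank condition.

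Our aim is a simpler proof of both theorems. The paper makes two contributions.
\begin{enumerate}
\item We show that the construction of $Y$ commutes with row scalings (Lemma~\ref{lem:scale}). The filter is one such scaling, and the normalizations behind $c_m$ are two others. Both theorems follow by removing these scalings one at a time. No outside result is used beyond the minimum-norm property of the pseudo-inverse.
\item Under the same assumptions, the proof gives more than the original statements. The matrix $Y$ obeys an exact power recursion, the constant $c_m$ can be replaced by the initial error, and the constants of \cite{WZ} are independent of $s$. If also $\lambda_k>\lambda_{k+1}$, a standard argument transfers the rate to the Ritz vectors.
\end{enumerate}
All statements concern exact arithmetic.

Section~\ref{sec:overview} reviews the closest earlier arguments. Section~\ref{sec:analysis} contains the statements and proofs, and Section~\ref{sec:con} concludes.

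\section{Overview of Related Convergence Analyses}\label{sec:overview}

\subsection{Classic Subspace Iteration}
The idea behind our proof goes back to Rutishauser \cite{Rut}; see also \cite[Theorem 14.4.1]{Par} and \cite[Theorem 5.2]{Saad}. One picks a vector in the starting subspace that equals $q_j$ up to components along $q_{m+1},\ldots,q_n$, and follows it through the iteration. Gu \cite{Gu} makes such a choice with the pseudo-inverse of a leading block. The resulting entrywise factors $(\lambda_i/\lambda_j)^s$ are familiar from the theory of the QR algorithm, and were recently studied in detail by Zhao \cite{Zhao}. We claim no novelty for this device. What we add is that it describes the particular matrix $Y$ of \cite{WZ} exactly, and that it also produces the explicit constants.

\subsection{Block Krylov Subspaces}
Meyer, Musco and Musco \cite{MMM} analyze Krylov methods with small blocks by regarding a Krylov matrix as a larger starting block. We view $K(X_0)$ in the same way. The rank and conditioning of such matrices for a random start are studied in \cite{CEMMR,KS,Shao}. These works bound subspace angles or low-rank approximation errors, rather than the error measure and constants considered here. We take the rank condition as a hypothesis, as \cite{WZ} does, and do not use their estimates.

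\subsection{The Analysis of Wen and Zhang}
The proof in \cite{WZ} is elementary and has four stages. It derives a partitioned formula for $Y$ (Lemma 4.1 there) and estimates the lower block (Lemma 4.2). It then splits that estimate by a product inequality (Theorem 4.3), and splits it again to expose the filter (Theorem 4.4). The rate therefore comes last and depends on all the preceding estimates.

We keep their definitions, including the normalized matrix $G$ and the formula for its scaling factors. One lemma takes over the roles of both of their lemmas and of the product inequality. The rate itself then needs no normalization, Vandermonde matrix or norm of a pseudo-inverse. These objects enter only to recover the stated constants. Our numbering and comparisons refer to the arXiv paper \cite{WZ}; we have not compared our proof with the subsequent journal articles \cite{WZ17,LWYZ}.

\section{Analysis of the Augmented Rayleigh-Ritz Procedure}\label{sec:analysis}

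\subsection{Notation}
Fix integers $k\ge1$, $p\ge0$ and $m$ with $k\le m\le(p+1)k<n$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for coordinate vectors, and $E_k$ for the first $k$ columns of the $m\times m$ identity matrix. For a matrix $Z$ with $n$ rows, $Z_1$ denotes its first $m$ rows. For a diagonal matrix $F$, $F_k$ denotes its leading $k\times k$ block.

As in \cite{WZ}, for $X\in\R^{n\times k}$ and any matrix $M$ with $n$ rows, let
\[
\delta_k(X)=\frac{\max_{i>k}\|q_i^TX\|}{\min_{j\le k}\|q_j^TX\|},
\qquad
\Gamma(M)=\frac{\max_{i>m}\|e_i^TM\|}{\min_{j\le k}\|e_j^TM\|}.
\]
The first is the error measure, and the second is called $\Gamma_{k,m}$ there. An inequality involving a quotient is asserted whenever its denominators are nonzero.

Let $V\in\R^{n\times(p+1)}$ have rows $(1,\lambda_i,\ldots,\lambda_i^p)$. Row $i$ of $Q^TK(X)$ is $(x,\lambda_ix,\ldots,\lambda_i^px)$ with $x=q_i^TX$, so its norm is $\|q_i^TX\|\,\|e_i^TV\|$. Let $G=G(X)$ be $Q^TK(X)$ with each nonzero row divided by its norm. Then
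\begin{equation}\label{eq:factor}
Q^TK(X)=D_XD_VG,\qquad
D_X=\diag(\|q_i^TX\|),\quad D_V=\diag(\|e_i^TV\|).
\end{equation}
The \emph{$G_1$-Assumption} says that the rows of $G_1$, or equivalently the first $m$ rows of $Q^TK(X)$, are linearly independent. It forces the first $m$ diagonal entries of $D=D_XD_V$ to be positive. Under this assumption, the matrix studied in \cite{WZ} and its associated constant are
\begin{equation}\label{eq:Y}
Y=K(X)\,G_1^\dagger E_kD_k^{-1},\qquad
\kappa(X)=\|G_1^\dagger E_k\|.
\end{equation}

\subsection{A Technical Result}
For a matrix $Z$ with $n$ rows whose first $m$ rows are independent, put
\[
W(Z)=Z_1^\dagger E_k,\qquad T(Z)=Z\,W(Z),\qquad
\tau(Z)=\max_{i>m}\|e_i^TT(Z)\|.
\]
Column $j$ of $W(Z)$ is the shortest solution of $Z_1w=e_j$. In particular, the first $m$ rows of $T(Z)$ form $E_k$.

\begin{lemma}\label{lem:scale}
Let the first $m$ rows of $Z$ be independent, and let $F=\diag(f_1,\ldots,f_n)$ with $f_1\cdots f_m\neq0$. Then
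\[
W(FZ)=W(Z)F_k^{-1},\qquad
T(FZ)=F\,T(Z)F_k^{-1},\qquad
\tau(FZ)\le\Gamma(F)\,\tau(Z).
\]
\end{lemma}
\begin{proof}
A vector $w$ solves $(FZ)_1w=e_j$ exactly when $f_jw$ solves $Z_1(f_jw)=e_j$. The shortest solutions therefore differ by the factor $f_j$, which gives both identities. So entry $(i,j)$ of $T(Z)$ is multiplied by $f_i/f_j$, and $|f_i/f_j|\le\Gamma(F)$ for $i>m$ and $j\le k$.
\end{proof}

For $F=D$ and $Z=G$, the second identity turns \eqref{eq:Y} into $Q^TY=T(Q^TK(X))$. This matrix begins with $E_k$, so
\begin{equation}\label{eq:link}
Q^TY=T\bigl(Q^TK(X)\bigr),\qquad
\delta_k(Y)=\tau\bigl(Q^TK(X)\bigr).
\end{equation}

\subsection{Main Results}
We begin with Theorem 4.3 of \cite{WZ}.

\begin{theorem}\label{thm:static}
If $X$ satisfies the $G_1$-Assumption, then
\begin{align}
\delta_k(Y)&\le\Gamma(Q^TX)\,\Gamma(V)\,\kappa(X),\label{eq:b1}\\
\frac{\delta_k(Y)}{\delta_k(X)}&\le
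\frac{\max_{i>m}\|q_i^TX\|}{\max_{i>k}\|q_i^TX\|}\,\Gamma(V)\,\kappa(X).\label{eq:b2}
\end{align}
\end{theorem}
\begin{proof}
The rows of $G$ have norm at most one, so $\tau(G)\le\|W(G)\|=\kappa(X)$. Removing the two diagonal factors in \eqref{eq:factor} by Lemma~\ref{lem:scale}, we get
\[
\delta_k(Y)=\tau(D_XD_VG)\le\Gamma(D_X)\,\Gamma(D_V)\,\tau(G)
\le\Gamma(Q^TX)\,\Gamma(V)\,\kappa(X).
\]
Division by $\delta_k(X)$ gives \eqref{eq:b2}.
\end{proof}

Now let $X_s=\rho(A)^sX_0$, where $\rho$ is a real polynomial, or a real rational function with no pole at an eigenvalue. Write $\rho_i=\rho(\lambda_i)$, and let $Y_s$ be the matrix \eqref{eq:Y} built from $X_s$. The ordering assumption of \cite{WZ} is
\begin{equation}\label{eq:order}
\min_{j\le k}|\rho_j|=|\rho_k|\ge|\rho_{k+1}|\ge\cdots\ge|\rho_{m+1}|
=\max_{i>m}|\rho_i|.
\end{equation}
The next theorem contains Theorem 4.4 of \cite{WZ}, where our $s$ is called $q$.

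\begin{theorem}\label{thm:rate}
Let $s\ge1$, let $X_s$ satisfy the $G_1$-Assumption, and let \eqref{eq:order} hold. Then $X_0$ satisfies the $G_1$-Assumption, $\kappa(X_s)=\kappa(X_0)=:\kappa$, and
\begin{gather}
Y_s=\rho(A)^s\,Y_0\,\rho(\Lambda_k)^{-s},\label{eq:power}\\
\delta_k(Y_s)\le\delta_k(Y_0)\left|\frac{\rho_{m+1}}{\rho_k}\right|^s
\le c_m\left|\frac{\rho_{m+1}}{\rho_k}\right|^s,\label{eq:b3}\\
\frac{\delta_k(Y_s)}{\delta_k(X_s)}\le
c_m'\left|\frac{\rho_{m+1}}{\rho_{k+1}}\right|^s,\label{eq:b4}
\end{gather}
where
\[
c_m=\Gamma(Q^TX_0)\,\Gamma(V)\,\kappa,\qquad
c_m'=\frac{\max_{i>m}\|q_i^TX_0\|}{\min_{i>k}\|q_i^TX_0\|}\,\Gamma(V)\,\kappa.
\]
\end{theorem}
\begin{proof}
Since $\rho(A)$ commutes with $A$,
\[
Q^TK(X_s)=\rho(\Lambda)^s\,Q^TK(X_0).
\]
The first $m$ rows on the left are independent. Hence $\rho_1\cdots\rho_m\neq0$, and $X_0$ satisfies the $G_1$-Assumption. By \eqref{eq:link} and \eqref{eq:order}, Lemma~\ref{lem:scale} with $F=\rho(\Lambda)^s$ gives \eqref{eq:power} and the first inequality in \eqref{eq:b3}.

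It remains to match the constants. We have $G(X_s)=\diag(\sign\rho_i^s)\,G(X_0)$. By the lemma, $W(G(X_s))$ and $W(G(X_0))$ differ only in the signs of their columns, so $\kappa(X_s)=\kappa(X_0)$. The second inequality in \eqref{eq:b3} is \eqref{eq:b1} for $X_0$. Finally, \eqref{eq:b4} is \eqref{eq:b2} for $X_s$, after inserting
\[
\max_{i>m}\|q_i^TX_s\|\le|\rho_{m+1}|^s\max_{i>m}\|q_i^TX_0\|,
\qquad
\|q_{k+1}^TX_s\|\ge|\rho_{k+1}|^s\min_{i>k}\|q_i^TX_0\|.\qedhere
\]
\end{proof}

This completes the proof of the main results of \cite{WZ}. The choice $m=(p+1)k$ gives their Corollary 4.5. There the constants are defined through the matrix $G_1$ of $X_s$, and their independence of $s$ is not verified. The equality $\kappa(X_s)=\kappa(X_0)$ supplies this.

Identity \eqref{eq:power} explains the acceleration. Column $j$ of $Y_s$ is the $s$-th power iterate of a fixed vector that has no component along $q_i$ for $i\le m$, $i\ne j$. Those eigenvalues cannot slow it down. The identity also shows that
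\[
\delta_k(Y_s)\ge|q_{m+1}^TY_0e_k|\,\left|\frac{\rho_{m+1}}{\rho_k}\right|^s,
\]
so the rate in \eqref{eq:b3} is exact whenever $q_{m+1}^TY_0e_k\neq0$.

\subsection{Accuracy of the Ritz Vectors}
The matrix $Y_s$ is a tool of the analysis, whereas ARR returns Ritz vectors. Wen and Zhang suggest, without proof, that the Ritz pairs should attain their bounds. Given a spectral gap, we obtain the same rate with a different constant. The proof is the usual comparison of a residual with a gap; compare \cite[Chapter 4]{Saad} and \cite[Theorem 14.4.2]{Par}. Nothing above depends on this subsection.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:rate}, suppose also that $\lambda_k>\lambda_{k+1}$. Let $U\in\R^{n\times k}$ hold orthonormal Ritz vectors for the $k$ largest Ritz values of $A$ on the range of $K(X_s)$. Then, for $j\le k$,
\[
\|(I-UU^T)q_j\|\le\varepsilon_j:=
\left(1+\frac{\lambda_j-\lambda_n}{\lambda_j-\lambda_{k+1}}\right)
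\|Y_0e_j-q_j\|\left|\frac{\rho_{m+1}}{\rho_j}\right|^s.
\]
If $\varepsilon=(\sum_{j\le k}\varepsilon_j^2)^{1/2}<1$, then $\delta_k(U)\le\varepsilon/\sqrt{1-\varepsilon^2}$.
\end{corollary}
\begin{proof}
Write $y=Y_se_j=q_j+r$. By \eqref{eq:link} and \eqref{eq:power}, $r$ lies in the span of $q_{m+1},\ldots,q_n$, and
\[
\|r\|\le\|Y_0e_j-q_j\|\,|\rho_{m+1}/\rho_j|^s.
\]
Let $U_+$ hold the remaining orthonormal Ritz vectors, and let $\Sigma_+$ be the diagonal matrix of their Ritz values. By Cauchy interlacing, the $l$-th largest Ritz value is at most $\lambda_l$, so the diagonal entries of $\Sigma_+$ are at most $\lambda_{k+1}$. Since $y$ is in the range of $[U\;U_+]$, we have $U_+^TAy=\Sigma_+U_+^Ty$. Therefore
\[
(\lambda_j-\lambda_{k+1})\|U_+^Ty\|
\le\|U_+^T(\lambda_jI-A)y\|
\le\|(\lambda_jI-A)r\|
\le(\lambda_j-\lambda_n)\|r\|.
\]
The first claim now follows from $\|(I-UU^T)q_j\|\le\|U_+^Ty\|+\|r\|$.

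For the second, note that $\|q_j^TU\|^2\ge1-\varepsilon_j^2$ for $j\le k$, and that $\sum_{i=1}^n\|q_i^TU\|^2=k$. Hence $\sum_{i>k}\|q_i^TU\|^2\le\varepsilon^2$ and $\min_{j\le k}\|q_j^TU\|^2\ge1-\varepsilon^2$.
\end{proof}

\section{Concluding Remarks}\label{sec:con}
Under the $G_1$-Assumption and the ordering \eqref{eq:order}, the ARR bound can be read off a factorization:
\[
Q^TK(X_s)=\rho(\Lambda)^s\cdot D_{X_0}\cdot D_V\cdot G(X_0),
\qquad
\delta_k(Y_s)\le\left|\frac{\rho_{m+1}}{\rho_k}\right|^s\cdot\Gamma(Q^TX_0)\cdot\Gamma(V)\cdot\kappa.
\]
Each diagonal factor contributes its value of $\Gamma$, by the same lemma, and the normalized matrix contributes $\kappa$. We have not estimated $\kappa$ itself. Nor does the analysis cover the regime used in the implementation of \cite{WZ}, where the iterate is allowed to lose rank in floating-point arithmetic.

\end{document}
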